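# EVERY LINEAR PROGRAM OF SIZE σ REDUCES TO A FACE OF THE METRIC POLYTOPE ON O(√σ) POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that every polytope $\{x\in[0,1]^p \mid Ax=b\}$ whose integer data take $\sigma$ bits in sparse encoding is affinely isomorphic to a face of the metric polytope on $O(\sqrt\sigma)$ points. This number of points is optimal up to a constant factor, and the face can be constructed in nearly linear time. It follows that linear programming (LP) reduces in nearly linear time to the metric relaxations of maximum cut, multicut, correlation clustering, and uniform sparsest cut, on $O(\sqrt\sigma)$ nodes with polynomially bounded weights. For polytopes of the above form, errors grow only polynomially in $\sigma$ and the largest coefficient. We also show that, for every sufficiently large $N$, the least number of points for which the metric polytope has a vertex with denominator $N$ is $\Theta(\sqrt{\log N})$. Průša and Werner asked whether $O(\log N)$ points suffice.

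**Key words.** metric polytope, metric cone, linear programming relaxation, universality, nearly linear-time reduction, min-plus product

**AMS subject classifications.** 52B12, 68Q17, 90C05, 90C27

## 1. Introduction.

Cut and clustering problems are commonly relaxed by assigning a distance $d_{ij}$ to each pair of $n$ nodes and requiring, for all distinct $i,j,k$, the first or both of

$$d_{ij}\le d_{ik}+d_{kj},\qquad d_{ij}+d_{ik}+d_{jk}\le 2. \tag{1}$$

The *triangle inequalities* on the left define the *metric cone* $\mathcal C_n$. Together with the *perimeter inequalities* on the right, they define the *metric polytope* $\mathcal M_n$ [8]. These relaxations have $\Theta(n^3)$ constraints, and the cost of solving them has motivated specialized algorithms [18].

Průša and Werner [16] proved that the LP relaxations of many combinatorial problems are as hard as general LP. They named the metric polytope as a possible easy case [16, section 7.2]. Their reason was that the known construction of a vertex with denominator $N$ uses $3N-1$ points [13], and they asked whether $O(\log N)$ points would suffice.

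The usual gadget reductions spend some nodes on each coefficient of the input. For metric relaxations, such a reduction would say little about running time. Even a solver that is linear in the number of triangle inequalities would yield only a cubic LP algorithm. A meaningful barrier requires the $\Theta(n^2)$ *pairs* of nodes to carry the input. We construct such a reduction and obtain the following.

1. Every polytope $\{x\in[0,1]^p\mid Ax=b\}$ of size $\sigma$ is affinely isomorphic to a face of $\mathcal M_n$ with $n=O(\sqrt\sigma)$. This bound is optimal.

2. The weighted metric relaxations of maximum cut, multicut, correlation clustering, and uniform sparsest cut on $O(\sqrt\sigma)$ nodes are as hard as any linear program of size $\sigma$. For instance, an $O(n^3)$-time solver for one of them would decide LP feasibility in time $\sigma^{3/2}\log^{O(1)}\sigma$.

3. For large $N$, a vertex with denominator $N$ first appears at $n=\Theta(\sqrt{\log N})$. In particular, the largest denominator of a vertex of $\mathcal M_n$ is $2^{\Theta(n^2)}$.

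The proof has two steps. We first express the linear program by ties in the min-plus products of one $O(\sqrt\sigma)\times O(\sqrt\sigma)$ matrix with its transpose (section 3). We then turn this matrix into a metric by adding a constant number of points (section 4). Sections 5 and 6 derive the consequences.

The closest earlier results, besides [16], are the universality of three-way transportation polytopes [7] and the reductions from LP to directed two-commodity flow [12, 9]. These use at least one table row or node per input variable. Every 0-1 polytope is affinely isomorphic to a face of a traveling salesman polytope [5]. The metric cone has at most $2^{O(n^2)}$ faces [11], and we know of no earlier universality theorem for it. We borrow four ideas: binary expansion of coefficients [7, 16], permutation routing [4], the rigidity of even cycles in graph metrics [1], and the use of strict convexity to isolate arithmetic progressions [3, 17].

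## 2. Overview.

This section states the two reductions and the main results.

### 2.1. Assumptions.

We work in the RAM model. *Nearly linear* in $\sigma$ means $\sigma\log^{O(1)}\sigma$, and logarithms are binary. A *metric* is any point of $\mathcal C_n$, so zero distances are allowed. We write $d_{ij}$ or $d(i,j)$ as convenient.

The input is a possibly empty polytope

$$P=\{x\in[0,1]^p\mid Ax=b\}, \tag{2}$$

where $A$ and $b$ are integral and $A$ has no zero row or column. Let $[A\ b]$ have $\nu$ nonzero entries, of largest absolute value $U$. The *size* of the input is

$$\sigma=\nu\lceil\log(\nu+1)\rceil+\sum_a\lceil\log(|a|+1)\rceil,$$

where $a$ runs over these entries. This is at most the length of the sparse encoding used in [16].

The form (2) is general. By [16, Theorems 2.1, 2.2, and 3.1], LP reduces in linear time to finding a point of $\{x\ge0\mid Ax=b\}$ with integer data. By [16, Lemma 3.7], one can compute $\beta=O(\sigma)$ such that all vertex coordinates of this polyhedron are at most $2^\beta$. The system $Ax=bx_0$, $2^\beta x_0=1$, with all variables in $[0,1]$, has size $O(\sigma)$. It is feasible iff the polyhedron is nonempty. If the polyhedron is bounded, the two are affinely isomorphic.

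### 2.2. Reduction to an intermediate form.

The unknown of a *min-plus system* is a matrix $v\in[0,1]^{R\times C}$, whose positions we call *cells*. The *order* of the system is $|R|+|C|$.

The rows are partitioned into classes, and so are the columns. A loopless *class graph* joins some pairs of row classes and some pairs of column classes. Two rows, or two columns, form an *active pair* if their classes are joined. The *candidates* of an active pair of rows $r,r'$ are the constant $1$ and the sums

$$v(r,c)+v(r',c),\qquad c\in C.$$

Candidates of column pairs are defined symmetrically. There are two kinds of constraints.

- Some cells are *fixed* to $0$ or to $1$. The others are *free*.
- Every active pair has one or two *marked* candidates. Each marked candidate must equal the least candidate of that pair.

The solution set is a polytope. In all our systems the number of classes is bounded by an absolute constant.

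**THEOREM 2.1.** *From* (2) *one can construct in nearly linear time a min-plus system of order $O(\sqrt\sigma)$, cells $e_1,\dots,e_p$, and a positive integer $\lambda\le(\sigma U)^{O(1)}$ such that $v\mapsto 2\lambda\,(v(e_1),\dots,v(e_p))$ is a bijection from the solution set onto $P$.*

*Proof.* See section 3. ∎

### 2.3. Reduction to the metric cone.

Let $\mu_{ij}(v)$ denote a marked candidate of the active pair $i,j$.

**THEOREM 2.2.** *Consider a min-plus system with $O(1)$ classes and solution set $Q$. There are a set $V$ of $n=|R|+|C|+O(1)$ points, split into a left side containing $R$ and a right side containing $C$, and a set $T$ of $O(n^2)$ triangle inequalities such that the face of $\mathcal C_n$ on which $T$ is tight is*

$$F=\{0\}\cup\{hD(v)\mid h>0,\ v\in Q\},$$

*where*

$$D(v)_{ij}=\begin{cases}1+2v(i,j)&\text{if $(i,j)$ is a cell,}\\ 2+2\mu_{ij}(v)&\text{if $i,j$ is an active pair,}\\ 2&\text{for other pairs on the same side,}\\ 1\text{ or }3\text{, independently of $v$,}&\text{for other pairs on opposite sides.}\end{cases} \tag{3}$$

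*They can be constructed in time nearly linear in $n^2$.*

*Proof.* See section 4. ∎

### 2.4. Main results.

**THEOREM 2.3.** *Every polytope* (2) *of size $\sigma$ is affinely isomorphic to a face of $\mathcal M_n$ with $n=O(\sqrt\sigma)$. The isomorphism is a coordinate projection followed by a scaling and a translation. It can be constructed in nearly linear time, together with $O(\sigma)$ inequalities* (1) *whose tightness defines the face.*

*Proof.* Add three rows $o_1,o_2,o_3$, with all cells fixed to $1$, to the system of Theorem 2.1. Put them in three new, pairwise joined classes, and mark the constant $1$ for the three new active pairs. This does not affect the solutions.

Apply Theorem 2.2. All entries of $D(v)$ lie in $[1,4]$, and the distances among $o_1,o_2,o_3$ equal $4$. The perimeter inequality of this triple is therefore tight at $hD(v)$ iff $h=1/6$, and then all perimeter inequalities hold. Thus $D(Q)/6$ is a face of $\mathcal M_n$. The map $x_i=\lambda(6d(e_i)-1)$ takes it bijectively onto $P$. ∎

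We keep the notation of this proof. The nonzero points of $F$ are mapped onto $P$ by

$$x_i=\lambda\Big(\frac{4\,d(e_i)}{d(o_1,o_2)}-1\Big),\qquad i=1,\dots,p. \tag{4}$$

**THEOREM 2.4.** *For each of the four relaxations in section* 5, *one can construct from* (2), *in nearly linear time, a threshold and an instance with $O(\sqrt\sigma)$ nodes and nonnegative integer weights of magnitude $O(\sigma)$ such that the following hold.*

(a) *The optimal value equals the threshold iff $P\ne\emptyset$. In that case* (4) *maps the optimal solutions onto $P$.*

(b) *For an absolute constant $k$ and every $\varepsilon\in(0,1]$, any feasible solution whose value is within $\varepsilon(\sigma U)^{-k}$ of the threshold is mapped by* (4) *to a point that violates no constraint of* (2) *by more than $\varepsilon$.*

*Proof.* See section 5. ∎

The *denominator* of a rational vector $d$ is the least positive integer $N$ such that $Nd$ is integral.

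**THEOREM 2.5.** *For every sufficiently large $N$, the least $n$ such that $\mathcal M_n$ has a vertex with denominator $N$ is $\Theta(\sqrt{\log N})$. Moreover, the bound on $n$ in Theorem* 2.3 *is optimal up to a constant factor, even if arbitrary affine isomorphisms are allowed.*

*Proof.* See section 6. ∎

## 3. Reduction to an intermediate form.

Here we prove Theorem 2.1. We break the input into $O(\sigma)$ additions, grouped into $O(\sigma/\log\sigma)$ short chains. Each addition will cost $O(1)$ cells, and each connection between chains will cost $O(\log\sigma)$ cells.

### 3.1. Chains.

Fix a power of two $\kappa\ge2$. A *chain* with *terminals* $y,x,z$, which are not necessarily distinct variables, is a recurrence

$$y_0=y,\qquad y_i=y_{i-1}+w_i\quad(i=1,\dots,\kappa),\qquad y_\kappa=z, \tag{5}$$

where each $w_i$ is prescribed to be $0$, $x$, or $y_{i-1}$. It imposes one linear equation on its terminals.

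A *chain system* is a list of chains over nonnegative variables, each of which occurs as a terminal. One variable, $\eta$, is distinguished. The system is *bounded* if no variable exceeds $\eta$ in any solution. In that case all $y_i$ and $w_i$ also lie in $[0,\eta]$.

**LEMMA 3.1.** *Let $\kappa=\Theta(\log\sigma)$, and let $B$ be the sum of the absolute values of the entries of $[A\ b]$. One can construct in nearly linear time a bounded chain system with $O(\sigma/\kappa)$ chains and with variables including $\xi_0,\dots,\xi_p$, in which $\eta=B\xi_0$ and whose solutions project bijectively onto*

$$\{\xi\mid 0\le\xi_j\le\xi_0\ (j=1,\dots,p),\ \ A(\xi_1,\dots,\xi_p)^T=b\,\xi_0\}.$$

*Proof.* A single chain can express $z=y$ or $z=y+x$. Introduce a zero variable by $\zeta=\zeta+\zeta$, and slack variables by $\xi_0=\xi_j+\xi_j'$.

By Horner's rule, a product $|a|\xi_j$ is obtained from $\zeta$ in at most $2\lceil\log(|a|+1)\rceil$ steps, each of which doubles the current value or adds $\xi_j$. Cut these steps into chains, with new variables at the cuts, and pad the last chain with zero steps. Compute in this way $\eta=B\xi_0$ and the absolute values of all terms of $A\xi-b\xi_0$. In each equation, sum the positive and the negative terms separately and equate the sums.

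Every variable is determined by $\xi$ and is at most $B\xi_0$. The number of chains is $O(\nu+\sigma/\kappa)$. Finally, $\nu\log\sigma=O(\sigma)$. This is clear if $\nu\le\sqrt\sigma$, and otherwise $\nu\log\sigma\le2\nu\log\nu\le2\sigma$. ∎

### 3.2. Equalities between cells.

During the construction we allow a min-plus system to carry additional equalities $v(r,c)=v(r',c')$. The *width* of a set of equalities is the number of distinct pairs $(r,r')$ occurring in it plus the number of distinct pairs $(c,c')$. A set of width $m$ can contain $\Theta(m^2)$ equalities.

One system *extends* another if its matrix contains the old matrix, restriction is a bijection between the solution sets, and every new entry is $0$, $1$, or a copy of an old entry.

**LEMMA 3.2.** *A min-plus system with equalities of width $m$ has an extension without equalities that uses $O(m)$ new rows and columns. The number of classes grows by a constant factor, and the class graph gains no triangle.*

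*Proof.* Add a row $e$ for each occurring pair $e=(r,r')$ and a column $f$ for each occurring pair $f=(c,c')$. These rows form one new class and these columns another. For each equality $v(r,c)=v(r',c')$, make the cells $(e,c)$, $(e,f)$, $(r',f)$ free. Fix all other new cells to $1$. We will enforce

$$v(r,c)=v(e,c)=v(e,f)=v(r',f)=v(r',c'). \tag{6}$$

We can make a new row $e$ *copy* a row $r$ over a column class $J$ as follows. Add a *link* column $\ell$, fixed to $0$ in rows $r,e$ and to $1$ in all other rows. The links over $J$ form a class that is joined to $J$ only. For $c\in J$, the candidates of the pair $\ell,c$ are $v(r,c)$, $v(e,c)$, and numbers that are at least $1$.

- If $(e,c)$ is free, mark the first two. This says exactly that $v(e,c)=v(r,c)$.
- If $(e,c)$ is fixed to $1$, mark only $v(r,c)$. This imposes no condition.

Columns copy columns in the same way, by means of link rows.

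Let each $e=(r,r')$ copy $r$ over every old column class, and copy $r'$ over the class of the columns $f$. Let each $f=(c,c')$ copy $c'$ over every old row class, and copy $c$ over the class of the rows $e$. The resulting conditions are precisely (6). They determine the new free cells, and they are solvable iff the given equalities hold.

It remains to check the old active pairs. On the old columns, row $e$ is entrywise at least row $r$, and a link row has only one entry different from $1$. Hence no old pair of columns acquires a smaller least candidate. The same holds for old pairs of rows. The only new edges of the class graph are pendant. ∎

### 3.3. Routing.

The next lemma replaces arbitrary equalities in a thin part of the matrix by equalities of small width. We use two standard facts [4, 14].

- Every permutation of a product set $X\times Y$ is a composition of three permutations that change only the $X$-coordinate, only the $Y$-coordinate, and only the $X$-coordinate, respectively.
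- For a power of two $q$, the Beneš graph has $q$ inputs, $q$ outputs, and $O(q\log q)$ vertices and edges. Every bijection from its inputs to its outputs is realized by vertex-disjoint paths.

When the cardinalities are powers of two, the decomposition and the paths are found in nearly linear time by repeatedly splitting regular bipartite multigraphs along Euler tours.

**LEMMA 3.3.** *Let $q,K$ be powers of two, and let a set $\Omega$ of cells be covered by $K$ submatrices with at most $q$ rows and $q$ columns each. By passing to an extension with $O(qK+q\log q)$ new rows and columns, any set of equalities within $\Omega$ can be replaced by a set of width $O(qK+q\log q)$. The class graph gains only two isolated classes.*

*Proof.* The equalities partition $\Omega$ into groups of equal cells. Let $\pi$ permute each group cyclically. It suffices to enforce $v(\omega)=v(\pi\omega)$ for all $\omega\in\Omega$.

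Label the cells of $\Omega$ injectively by triples $(j,i,i')\in[K]\times[q]\times[q]$, so that $(j,i)$ determines the row and $(j,i')$ determines the column. Extend $\pi$ by the identity to unused labels. By two applications of the first fact, $\pi$ is a composition of five permutations that change only $i'$, $j$, $i$, $j$, and $i'$, respectively.

We realize these five stages by disjoint paths of cells, each stage on rows and columns of its own. A label is represented by the cell $((j,i),i')$ in *tall* format and by the cell $(i,(j,i'))$ in *wide* format.

- Stages 1 and 5 use the tall format. The rows are the pairs $(j,i)$, and the columns are the vertices of one Beneš graph. Each row routes its own permutation of $i'$ through this graph.
- Stage 3 is the transposed construction. It permutes $i$ in wide format.
- Stage 2 changes $j$ to $j'$, and the tall format to the wide one, along the path
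$$((j,i),\,i'),\qquad((j,i),\,(j',i')),\qquad(i,\,(j',i')).$$
Stage 4 uses such paths in reverse.

Equate consecutive cells on each path, and corresponding cells at the end of one stage and the start of the next. Equate each $\omega$ with the cells bearing its label at the start of stage 1 and at the end of stage 5. Keep only the paths of labels from $\Omega$, and fix all other new cells to $1$. Put the new rows and the new columns in two isolated classes.

The Beneš edges contribute $O(q\log q)$ to the width. Every other step has its row pair determined by a pair $(j,i)$ and its column pair determined by a pair $(j,i')$ or $(j',i')$, so these steps contribute $O(qK)$. All new candidates of old active pairs equal $2$. ∎

### 3.4. Additions.

Let $q\ge2$ be a power of two and let $M=\kappa q$. We use two gadgets. From now on, the name of a cell also denotes its entry.

A *bank* performs additions that have one summand in common. Bank $i$ has two rows $r_i,\bar r_i$ and one column $c_i$. All banks share $3q$ further columns, whose class is joined to the class of the columns $c_i$. The cell $(r_i,c_i)$ is fixed to $0$, and the cell $g=(\bar r_i,c_i)$ is free.

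An addition in bank $i$ occupies a shared column $c$. The cells $z=(r_i,c)$ and $y=(\bar r_i,c)$ are free, and the candidates $z$ and $y+g$ of the pair $c_i,c$ are marked. All remaining cells are fixed to $1$, and all remaining active pairs have the constant $1$ marked. Every unmarked candidate is at least $1$. Hence the constraints say exactly that $z=y+g$ for each addition.

A *grid* performs $M^2$ independent additions, but only within narrow ranges. It has rows $r_a$ and $\bar r_{a'}$ for $0\le a,a'<M$, which form two joined classes, and columns $c_s,\bar c_s$ for $0\le s\le2M-2$. The *site* $(a,a')$ lies on the *diagonal* $t=a-a'$. With $s=a+a'$, it owns two *upper* and two *lower* cells,

$$u_1=(r_a,c_s),\quad u_2=(r_a,\bar c_s),\qquad l_1=(\bar r_{a'},c_s),\quad l_2=(\bar r_{a'},\bar c_s).$$

Distinct sites own distinct cells. Cells without an owner are fixed to $1$. For the pair $r_a,\bar r_{a'}$ we mark the two sides of

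$$u_1+l_1=u_2+l_2. \tag{7}$$

**LEMMA 3.4.** *Every solution of a grid satisfies* (7) *at all sites. Conversely, let $\eta=1/(2M^2)$. If the four entries of each site satisfy* (7) *and lie in $[t^2\eta,(t^2+1)\eta]$, where $t$ is the diagonal of the site, then they form a solution.*

*Proof.* The first claim is immediate. For the second, the marked candidates of $r_a,\bar r_{a'}$ are at most $(2t^2+2)\eta\le1$. Consider a column with index $s+k$, where $k\ne0$. If one of its cells in these two rows is fixed, its candidate is at least $1$. Otherwise the two cells belong to sites on the diagonals $t-k$ and $t+k$. Their sum is then at least

$$\big((t-k)^2+(t+k)^2\big)\eta\ge(2t^2+2)\eta.\qquad∎$$

Thus a value must be raised by $t^2\eta$ before it is used on diagonal $t$. The banks will do this.

**THEOREM 3.5.** *Let $\log q=O(\kappa)$. From a bounded chain system with at most $\kappa q^2/2$ chains one can construct, in time nearly linear in $M^2$, a min-plus system of order $O(M)$ with a triangle-free class graph and the following properties. Each variable is stored in a cell. Reading these cells is a bijection from the solution set onto the set of solutions of the chain system with $\eta=1/(2M^2)$. Every entry is an integer combination of the variables.*

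*Proof.* We use two grids, $O(M)$ banks, and a storage block that has a free cell $(a,a+a')$ for each site and no active pairs. Cells outside these blocks are fixed to $1$. At each site, name the cells of the two grids so that (7) reads

$$Y+W_1=Z+G_1,\qquad G+W_2=W+G_2. \tag{8}$$

Let $X$ be the storage cell of the site, and count it as upper. The upper cells are then $Y,Z,G,W,X$, and the lower cells are $W_1,W_2,G_1,G_2$.

For $0\le\alpha<q$ and $0\le j\le M-\kappa$, the sites $(\kappa\alpha+i,\,j+i)$ with $0\le i<\kappa$ form a *slot*. A slot consists of consecutive sites of one diagonal. The slots are disjoint, there are at least $\kappa q^2/2$ of them, and each diagonal contains at most $q$. Assign a slot to each chain, one site per step. We impose three groups of equalities.

*Local equalities.* Set $W_1=W_2$ at every site. Equate each of $G,G_1,G_2$ with the cell of the same name at the next site of the diagonal. Within a chain, equate $Z$ with the next $Y$, and $X$ with the next $X$. At step $i$, equate $W$ with $G$, $X$, or $Y$ according as $w_i$ is $0$, $x$, or $y_{i-1}$. At unused sites set $Y=W=X=G$.

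Each of these equalities relates two upper cells or two lower cells, at the same site or at consecutive sites. The row indices therefore differ by at most $1$ and the column indices by at most $2$. The width is $O(M)$.

*Terminals.* The *ports* of a chain are the cells $Y,X$ of its first site and the cell $Z$ of its last site. Use one bank for each diagonal, with one addition $z=y+g$ for each port on that diagonal. Equate $z$ with the port. The cell $y$ stores the corresponding terminal. Equate all cells that store the same variable.

The ports lie in $3q$ rows and $O(M)$ columns. The cells $y,z$ lie in $O(M)$ rows and $3q$ columns. Hence Lemma 3.3 applies with $K=O(\kappa)$, and replaces this group by one of width $O(M)$.

*Constants.* Take $O(M)$ further banks with one addition each. Connect them by equalities so that, starting from a cell that stores $\eta$, they compute $2\eta$, the odd multiples of $\eta$ up to $(2M-1)\eta$, their partial sums $t^2\eta$ for $t\le M$, and finally $2M^2\eta$. Equate the last with a cell fixed to $1$.

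For each diagonal $t$, equate $t^2\eta$ with the cell $g$ of its bank and with $G,G_1,G_2$ at one of its sites. For $t=0$ use a cell fixed to $0$. This group has only $O(M)$ equalities.

Now remove all equalities by Lemma 3.2. The order is $O(M)$ and the class graph is a forest. Apart from the routing, the construction only fills in $O(M^2)$ cells and marks.

Consider a solution. The stored variables are nonnegative, and the third group gives $2M^2\eta=1$. On diagonal $t$ we have $G=G_1=G_2=t^2\eta$. Then (8) gives $W_1=W_2=W$ and $Y+W=Z+t^2\eta$. After $t^2\eta$ is subtracted, the cells $Y,W,X,Z$ of each chain satisfy (5), and its ports equal its terminals. So the variables solve the chain system, and they determine every entry as an integer combination.

Conversely, take a solution of the chain system with $\eta=1/(2M^2)$. At step $i$ of a chain on diagonal $t$, put

$$(Y,W,X,Z)=(y_{i-1},w_i,x,y_i)+t^2\eta\,(1,1,1,1).$$

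Fill in the other cells as the equations dictate. Since the chain system is bounded, all entries lie in $[0,1]$ and both grids satisfy the hypothesis of Lemma 3.4. Thus we obtain a solution. ∎

To prove Theorem 2.1, apply Theorem 3.5 to the system of Lemma 3.1 with the least admissible $q$. Then $M^2=\kappa\cdot\kappa q^2=O(\sigma)$. Put $\lambda=M^2B$, and let $e_j$ be a cell storing $\xi_j$. The condition $\eta=1/(2M^2)$ says that $\xi_0=1/(2\lambda)$, so $2\lambda(\xi_1,\dots,\xi_p)$ ranges over $P$.

## 4. Reduction to the metric cone.

In this section we prove Theorem 2.2.

### 4.1. The face.

Place the rows on the left side and the columns on the right. For every two classes $I,J$ on the same side that are not joined, including the case $I=J$, add three *hubs* on the other side and connect them to all points of $I\cup J$. Connect every left hub to every right hub. We call this bipartite graph the *frame*. It has $O(1)$ hubs.

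In the frame, a row and a column are at distance $3$. An active pair has no common neighbor and is at distance $4$. Call all other pairs *plain*. A plain pair is at distance $2$ if it lies on one side, and at distance $1$ or $3$ otherwise.

To make a path $i_0,\dots,i_m$ *geodesic* means to include in $T$ the inequalities

$$d(i_0,i_k)\le d(i_0,i_{k-1})+d(i_{k-1},i_k),\qquad k=2,\dots,m.$$

For a metric, they are all tight iff the path has length $d(i_0,i_m)$. We make the following paths geodesic:

1. every frame path with two edges;
2. one shortest frame path for each plain pair, each cell fixed to $1$, and each active pair with the constant $1$ marked;
3. for each cell $(r,c)$ fixed to $0$, a path $r,c,z$, where $z$ is a hub adjacent to $c$;
4. for each marked candidate $v(r,c)+v(r',c)$, the path $r,c,r'$, and likewise for column pairs.

Every frame edge has a hub as an endpoint, so $|T|=O(n^2)$.

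### 4.2. From solutions to metrics.

Let $v\in Q$. Give the frame edges length $1$, and add an edge of length $1+2v(r,c)\in[1,3]$ for each cell. The resulting graph is bipartite and all its edges have length at least $1$.

Plain pairs therefore keep their frame distances. The edge of a cell is a shortest path, since any other path between its ends has at least three edges. For an active pair, the two-edge paths correspond to the nonconstant candidates, and every other path has length at least $4$, which the frame attains. So its distance is $2$ plus twice its least candidate.

The shortest-path metric is thus $D(v)$ from (3), and all listed paths are shortest. Hence $hD(v)\in F$ for every $h\ge0$.

### 4.3. From metrics to solutions.

Let $d\in F$. Suppose a 4-cycle of the frame has consecutive edge lengths $\ell_1,\dots,\ell_4$ under $d$. The paths of type 1 give

$$\ell_1+\ell_2=\ell_3+\ell_4,\qquad \ell_2+\ell_3=\ell_4+\ell_1.$$

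Hence opposite edges have equal length, as in [1].

The hubs induce a complete bipartite graph with at least three vertices on each side. In it, disjoint edges are opposite in a 4-cycle, and any two edges are disjoint from a common third. So all edges between hubs have the same length $h$.

Any other frame edge joins a row or column $i$ to a hub $z$. It lies on a 4-cycle $i,z,z'',z'$, where $z'$ is another hub adjacent to $i$ and $z''$ is a hub on the side of $i$. Thus it also has length $h$. If $h=0$, then $d=0$ because the frame is connected. Otherwise we scale $d$ so that $h=1$.

By the paths of type 2, plain pairs have their frame distances. For a cell $(r,c)$ and a hub $z$ adjacent to $c$, the triangle inequalities give

$$d(r,c)\le3,\qquad 2=d(r,z)\le d(r,c)+1.$$

So $v(r,c)=(d(r,c)-1)/2$ lies in $[0,1]$. The paths of types 2 and 3 give the fixed cells their prescribed values. Finally, the distance of an active pair is at most $2$ plus twice any of its candidates, with equality for the marked ones. Hence $v\in Q$ and $d=D(v)$. This proves Theorem 2.2.

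## 5. Reductions to LP relaxations.

Here we prove Theorem 2.4. Let $V,T,F$ be as in the proof of Theorem 2.3, and let

$$S(d)=\sum_{i<j}\gamma_{ij}d_{ij}$$

be the sum of the slacks of the inequalities in $T$. The coefficients $\gamma_{ij}$ are integers of magnitude $O(n)$. Let $\operatorname{per}(d)$ be the perimeter of $o_1,o_2,o_3$.

For each relaxation we give an instance on a node set containing $V$. On its feasible set, the gap between the objective and the threshold will be a function $f$ with three properties:

- $f(d)\ge S(d)\ge0$;
- if $f(d)\le1/2$, then some distance within $V$ is at least $n^{-2}$;
- for every $v\in Q$, some feasible $d$ with $f(d)=0$ restricts on $V$ to a positive multiple of $D(v)$.

By the first two, every zero of $f$ restricts to a nonzero point of $F$. Together with the third, this gives part (a).

### 5.1. Uniform sparsest cut.

The Leighton–Rao relaxation [15] minimizes $\sum c_{ij}d_{ij}$ over metrics with $\sum d_{ij}=1$. It is dual to maximum concurrent flow in an undirected graph with one unit of demand between every two nodes. Take the threshold $\Gamma=\max|\gamma_{ij}|$ and the capacities $c_{ij}=\Gamma+\gamma_{ij}$. Then $f=S$, and the three properties are immediate.

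### 5.2. Correlation clustering.

The relaxation [6] minimizes $\sum\big(c^+_{ij}d_{ij}+c^-_{ij}(1-d_{ij})\big)$ over metrics with $d\le1$, where $c^\pm\ge0$. Up to an additive constant, every linear function has this form. Take

$$f=S(d)+1-d(o_1,o_2),$$

which vanishes at $D(v)/4$.

### 5.3. Maximum cut.

The relaxation [2] maximizes $\sum c_{ij}d_{ij}$ over the metric polytope. To obtain nonnegative weights, add a copy $j'$ of each $j\in V$ and take

$$f=S(d)+\big(2-\operatorname{per}(d)\big)+\sum_{i<j:\ \gamma_{ij}>0}\gamma_{ij}\,(2-d_{ij}-d_{ij'}-d_{jj'}).$$

All three parts are nonnegative on $\mathcal M_{2n}$, and no variable has a positive coefficient.

Every $d\in\mathcal M_n$ has an *antipodal extension* given by $d_{i'j'}=d_{ij}$ and $d_{ij'}=1-d_{ij}$, where $d_{jj}=0$. It lies in $\mathcal M_{2n}$, because replacing a point of a triple by its copy permutes the four inequalities (1) of that triple. This is the switching operation of [2]. The function $f$ vanishes at the antipodal extension of $D(v)/6$.

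### 5.4. Multicut.

The relaxation [10] minimizes $\sum c_{ij}d_{ij}$, where $c\ge0$, over metrics in which given terminal pairs are at distance at least $1$. Use the same $2n$ nodes, the terminal pairs $j,j'$, and

$$f=S(d)+\big(d(o_1,o_2')+d(o_2',o_3)+d(o_3,o_1')-1\big)+\sum_{i<j:\ \gamma_{ij}<0}|\gamma_{ij}|\,(d_{ij}+d_{ij'}-1).$$

Each bracket is the length of a path between two paired terminals, minus $1$, and so is nonnegative. No variable has a negative coefficient. The inequalities $d_{ij}+d_{ij'}\ge1$ give $\operatorname{per}(d)\ge2-f(d)$. Again, $f$ vanishes at the antipodal extension of $D(v)/6$.

### 5.5. Approximate solutions.

To prove part (b), let $f(d)\le\delta=\varepsilon(\sigma U)^{-k}$. Every inequality in $T$ then has slack at most $\delta$. We follow this error through the reductions.

Each conclusion in section 4.3 uses $O(1)$ members of $T$. All frame edges therefore have length $h\pm O(\delta)$. So $d(o_1,o_2)=4h\pm O(\delta)$, and all distances in $V$ are at most $4h+O(\delta)$. For large $k$, the second property of $f$ gives $d(o_1,o_2)\ge n^{-2}/2$.

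Scale $d$ so that $d(o_1,o_2)=4$, and define $v$ as in section 4.3. Up to $O(n^2\delta)$, its entries lie in $[0,1]$, its fixed cells are correct, and the two marked candidates of any pair are equal.

These linear relations are all that section 3 uses to recover the chain system. Equalities are propagated along paths of $O(n^2)$ cells, and the constants $t^2\eta$ are formed by two rounds of $O(M)$ successive additions. Hence nonnegativity, the equation $2M^2\eta=1$, and every step of (5) hold up to $\sigma^{O(1)}\delta$.

In Horner's rule for a coefficient $a$, the error of each step is multiplied by $O(|a|)$, and $|a|\le B\le\sigma U$. Thus $\xi_0=1/(2\lambda)$ and all constraints on $\xi$ in Lemma 3.1 hold up to $(\sigma U)^{O(1)}\delta$. The point (4) is $2\lambda(\xi_1,\dots,\xi_p)$, and $\lambda\le(\sigma U)^{O(1)}$. Part (b) follows for a sufficiently large absolute constant $k$.

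## 6. Denominators.

It remains to prove Theorem 2.5.

### 6.1. Lower bounds on the number of points.

A vertex of $\mathcal M_n$ solves a nonsingular integer system of $\binom n2$ equations whose coefficient rows have norm $\sqrt3$. By Hadamard's inequality, its denominator is at most $\Delta=3^{n(n-1)/4}$. So denominator $N$ requires $n=\Omega(\sqrt{\log N})$.

Next, consider the polytope

$$\{(x,y,z)\in[0,1]^3\mid Ny+Nz-(N-1)x=1\}$$

of size $\Theta(\log N)$. It is a trapezoid whose parallel sides are in the ratio $N$. An affinely isomorphic face of $\mathcal M_n$ has vertices with $d^3-d^4=N(d^1-d^2)\ne0$. Some coordinate of $d^1-d^2$ has absolute value at least $\Delta^{-2}$, and $\mathcal M_n$ lies in the unit cube. Hence $N\le\Delta^2$, which proves that Theorem 2.3 is optimal.

### 6.2. A vertex with a given denominator.

Let $N$ be large and let $\kappa=\Theta(\log\log N)$ be a power of two. For any integers $0\le\rho_0\le\eta_0\le N$ with $\eta_0\ge1$, Horner's rule expresses the equations

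$$\eta=\eta_0\theta,\qquad\rho=\rho_0\theta \tag{9}$$

as a bounded chain system with $O(\log N/\kappa)$ chains. All its variables are integer multiples of $\theta$. Choose $q$ so that Theorem 3.5 applies to every such system, with $M=O(\sqrt{\log N})$.

Having fixed $M$, define $\eta_0$ and $\rho_0$ by

$$2N=10M^2\eta_0+\rho_0,\qquad0\le\rho_0<10M^2.$$

For large $N$ we have $\rho_0<\eta_0$. Put $H=M^2\eta_0$. Theorem 3.5 turns (9) into a min-plus system with a unique solution. In it, $\theta=1/(2H)$ and all entries are integer multiples of $\theta$.

Add rows $o_1,o_2,o_3$ in three new, pairwise joined classes, and one column $c$ in an isolated class. Require $v(o_1,c)=\rho$ and $v(o_2,c)=0$, and fix the other new cells to $1$. Mark the candidate $\rho$ for the pair $o_1,o_2$, and the constant $1$ for the other two pairs. Remove the one new equality by Lemma 3.2. The system still has a unique solution $v$, and the classes of $o_1,o_2,o_3$ form the only triangle of its class graph.

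By Theorem 2.2, the metric $d=HD(v)$ spans an extreme ray of $\mathcal C_n$ with $n=O(\sqrt{\log N})$. By (3), it is integral. It takes the value $H$ on frame edges and $H+1$ on a cell storing $\theta$, so its entries are coprime. Moreover,

$$\operatorname{per}(d)=4H+4H+(2H+\rho_0)=2N.$$

Every other triple has perimeter at most $10H\le2N$. Indeed, a triple that meets both sides has distances at most $3H,3H,4H$. Any other triple on one side contains a pair that is not active, and so has distances at most $2H,4H,4H$.

Therefore $d/N\in\mathcal M_n$. It is the only point of $\mathcal M_n$ at which $T$ and the perimeter inequality of $o_1,o_2,o_3$ are tight. Thus it is a vertex, and its denominator is exactly $N$. This completes the proof of Theorem 2.5.

## 7. Comments.

### 7.1. Consequences for algorithms.

Suppose that one of the four relaxations, with polynomially bounded integer weights, can be solved to additive error $\delta$ in time $n^\alpha\log^{O(1)}(n/\delta)$, where $\alpha\ge2$. By Theorem 2.4, every feasible system (2) can then be solved to accuracy $\varepsilon$ in time

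$$\sigma^{\alpha/2}\log^{O(1)}(\sigma U/\varepsilon).$$

For polynomially bounded coefficients, any $\alpha<4$ would give a subquadratic high-accuracy algorithm for these general systems. In particular, this would follow from any method that always converges after polylogarithmically many passes over the triangle inequalities, each of nearly cubic cost. As in [16], the barrier is relative to general LP and is not an unconditional lower bound.

The reductions of [16] need their output to be stored sparsely. Ours remain nearly linear when the output is written as a full matrix of weights.

### 7.2. The translation.

In [16], polytopes are recovered by a coordinate projection and a scaling alone. With $O(\sqrt\sigma)$ points, the translation in Theorem 2.3 is unavoidable. If the cube $[0,1]^p$ is a scaled coordinate projection of a set of metrics, the $p$ projected pairs must form a forest, because a metric cannot be positive on exactly one edge of a cycle. This forces $n>p$, whereas the cube has a description (2), with slack variables, of size $O(p\log p)$.

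### 7.3. Unweighted instances.

Our instances use weights because a single link or hub edge can occur in $\Theta(n)$ inequalities of $T$. We do not know whether $O(\sqrt\sigma)$ nodes suffice for unweighted graphs, for example for correlation clustering with unit weights on a complete graph.
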